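\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,dsfont,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\1}{\mathds{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NDI}{N_{\mathrm{DI}}}
\newcommand{\CDI}{\dot{C}_{\mathrm{DI}}}
\newcommand{\Copt}{\dot{C}_{\mathrm{DI}}^{\mathrm{opt}}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}

\begin{document}

\title{A Short Proof of the Capacity Bounds for Deterministic
Identification over Finite-Dimensional Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Colomer, Deppe, Boche and Winter showed that, in the $n\log n$ scale,
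the deterministic identification (DI) capacity of a memoryless
classical-quantum channel with finite-dimensional output lies between
$d/4$ and $d/2$, where $d$ is the lower Minkowski dimension of the set
of square roots of the output states. Their code rests on a
\emph{Quantum Hypothesis Testing Lemma}, derived from the Helstrom
measurement and the pinching inequality. We give a short,
self-contained proof of both bounds, in which two elementary operator
inequalities take the place of that lemma. We also recover the lemma
itself, with better constants. Finally, in a separate argument, we
repeat the packing step at several scales and show that the capacity of
every such channel equals $d/2$. The capacity results carry over to
quantum channels with finite-dimensional output when the encoding is
restricted to product states.
\end{abstract}

\section{Introduction}
In Shannon's transmission problem \cite{Shannon}, the receiver has to
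find out which message was sent, and $n$ uses of a noisy channel carry
a number of bits proportional to $n$. In \emph{identification}, the
receiver picks a message and asks only whether it is the one that was
sent. With a randomized encoder, the message length can then be
exponential in $n$, as shown by Ahlswede and Dueck for classical
channels \cite{AD} and by L\"ober for quantum ones \cite{Loeber}.

Deterministic identification (DI) forbids this randomization. The
message length is then linear in $n$ for finite input alphabets, but it
can be of order $n\log n$ for infinite ones \cite{SPBD}. Colomer,
Deppe, Boche and Winter related the rates in this scale to a fractal
dimension, first for classical channels with finite output
\cite{CDBW:classical} and then for classical-quantum (cq) channels
\cite{CDBW:quantum}. We need a few definitions to state their result.

Throughout, $W:\cX\to\cS(B)$ is a cq-channel from an arbitrary
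non-empty alphabet to the states on a Hilbert space of dimension
$2\leq|B|<\infty$. A word $u=u_1\ldots u_n\in\cX^n$ has the output
$W_u=W_{u_1}\otimes\cdots\otimes W_{u_n}$. The error levels always
satisfy $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$, so that
different messages need different code words. We write $\log$ for the
binary and $\ln$ for the natural logarithm.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$-\emph{DI code} consists of a set
$\cC\subset\cX^n$ of $N$ words and operators $0\leq E_u\leq\1$ on
$B^n$, one for each $u\in\cC$, with
\[
 \Tr W_uE_u\geq1-\lambda_1,\qquad \Tr W_vE_u\leq\lambda_2
\]
for all $u\in\cC$ and $v\in\cC\setminus\{u\}$. We write
$\NDI(n,\lambda_1,\lambda_2)$ for the maximum size of such a code.
\end{definition}

The DI capacity in the $n\log n$ scale is
\[
 \CDI(W):=\inf_{\lambda_1,\lambda_2}\liminf_{n\to\infty}
 \frac{\log\NDI(n,\lambda_1,\lambda_2)}{n\log n},
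\]
and the optimistic capacity $\Copt(W)$ has $\limsup$ in place of
$\liminf$. Let $\dl$ and $\du$ be the lower and upper Minkowski
dimensions (see Section \ref{sec:prelim}) of the set
\[
 F:=\left\{\sqrt{W_x}:x\in\cX\right\}.
\]

\begin{theorem}[{Colomer \emph{et al.}
\cite[Thms.~IV.2 and IV.4]{CDBW:quantum}}]
\label{thm:main}
For every such $W$ and $\lambda_1,\lambda_2$,
\[
 \frac{\dl}{4}\leq\CDI(W)\leq\liminf_{n\to\infty}
 \frac{\log\NDI(n,\lambda_1,\lambda_2)}{n\log n}\leq\frac{\dl}{2}.
\]
The same holds with $\du$, $\Copt(W)$ and $\limsup$.
\end{theorem}

We know of only one earlier proof. It takes the upper bound from
\cite{CDBW:classical}. For the lower bound, it builds a code of large
Hamming distance over a packing of $F$, and converts the letterwise
distances into a trace distance. The Quantum Hypothesis Testing Lemma
\cite[Lemma~III.1]{CDBW:quantum} then shows that typical projectors are
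good decoders. This is the delicate step: the typical projector is
pinched with the Helstrom measurement, and the pieces are estimated
separately.

In the present work we show that the passage through the trace distance
can be left out. A typical projector of $W_u$ is dominated by a
multiple of $\sqrt{W_u}$, and the typical part of $W_v$ by a multiple
of $\sqrt{W_v}$. Their overlap is therefore controlled by
$\Tr\sqrt{W_u}\sqrt{W_v}$, which factorizes over the letters and is an
explicit function of the distances in $F$ (Section \ref{sec:lemma}).
No Helstrom measurement, pinching or exponential typicality estimate is
needed. Counting the cubes of a grid then gives both bounds, without a
Hamming code or its auxiliary parameters (Section \ref{sec:DI}). From
\cite{CDBW:classical,CDBW:quantum} we keep the square-root geometry,
the typical projectors, the sorting of words by entropy and the idea of
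the converse, but we use none of their results.

The complete proof of Theorem \ref{thm:main} consists of Section
\ref{sec:prelim}, Lemma \ref{lemma:HT} and Theorem \ref{thm:size}.
We add two results on which it does not depend. Lemma
\ref{lemma:trace} recovers the original hypothesis testing lemma, and
Section \ref{sec:optimal} closes the gap in Theorem \ref{thm:main}:
\begin{equation}\label{eq:formula}
 \CDI(W)=\frac{\dl}{2},\qquad \Copt(W)=\frac{\du}{2}.
\end{equation}
The first formula was known for pure output states
\cite[Thm.~V.1]{CDBW:quantum}. The capacity $\frac12$ was also known
for Gaussian channels \cite{CDBW:Gauss,HB}, and for classical channels
of dimension one whose image contains a curve \cite{CDBW:Bernoulli}.
The last paper leaves higher-dimensional and fractal images open. We
discuss what remains in Section \ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}
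Let $S(\rho)=-\Tr\rho\log\rho$ be the von Neumann entropy.

\begin{definition}
For $\delta>0$, the \emph{entropy typical projector} $\Pi_u^\delta$ is
the spectral projector of $W_u$ for the interval
$\big[2^{-S(W_u)-\delta\sqrt n},\,2^{-S(W_u)+\delta\sqrt n}\big]$.
\end{definition}

If $W_u$ is measured in a product eigenbasis, minus the logarithm of
the observed eigenvalue is a sum of independent variables $Z_i\geq0$
with means $S(W_{u_i})$. Their second moments are at most
$V:=\sup_{\rho\in\cS(B)}\Tr\rho(\log\rho)^2$, which is finite because
$p(\log p)^2$ is bounded on $[0,1]$. By Chebyshev's inequality,
\begin{equation}\label{eq:typical}
 \Tr W_u(\1-\Pi_u^\delta)\leq V/\delta^2.
\end{equation}

We identify the Hermitian operators on $B$, under the Hilbert--Schmidt
norm, with the Euclidean space $\mathbb{R}^{|B|^2}$. A word $u$ is
placed at the point $(\sqrt{W_{u_1}},\ldots,\sqrt{W_{u_n}})$ of
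$F^n\subset\mathbb{R}^m$, where $m:=n|B|^2$. The Euclidean distance
$h$ between two words is thus given by
\[
 h(u,v)^2=\sum_{i=1}^n\left\|\sqrt{W_{u_i}}-\sqrt{W_{v_i}}\right\|_2^2.
\]
We have
$\Tr\sqrt{W_u}\sqrt{W_v}=\prod_i\big(1-\frac12h(u_i,v_i)^2\big)$, with
all factors in $[0,1]$, and so
\begin{equation}\label{eq:affinity}
 1-\tfrac12h(u,v)^2\leq\Tr\sqrt{W_u}\sqrt{W_v}\leq e^{-h(u,v)^2/2}.
\end{equation}

Let $M(s)$ be the number of half-open cubes of the grid
$s\mathbb{Z}^{|B|^2}$ that meet $F$. The \emph{Minkowski dimensions}
$\dl$ and $\du$ are the inferior and superior limits of
$\log M(s)/\log(1/s)$ as $s\to0$; packings or coverings by balls give
the same values \cite{Falconer}. Counting the cubes of one grid that
meet a cube of another gives
\begin{equation}\label{eq:rescale}
 M(s')\leq(2+s/s')^{|B|^2}M(s).
\end{equation}
Hence both limits can be computed along any sequence
$s=cn^{-\alpha}$ with $c,\alpha>0$.

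An \emph{$r$-cell} is a half-open cube of the grid
$(r/\sqrt m)\mathbb{Z}^m$. It has diameter $r$, and exactly
$M(r/\sqrt m)^n$ such cells contain a word. Our only packing tool is
the following form of Gilbert's greedy argument \cite{Gilbert}.

\begin{lemma}\label{lemma:colour}
The $r$-cells can be coloured with $12^m$ colours so that points in
different cells of the same colour are more than $r$ apart.
\end{lemma}
\begin{proof}
Two points at distance at most $r$ have $\ell_1$-distance at most
$r\sqrt m$, which is $m$ side lengths. The indices of their cells thus
differ by some $z\in\mathbb{Z}^m$ with $\|z\|_1\leq2m$. The number of
such $z$ is at most $4^m\sum_{z\in\mathbb{Z}^m}2^{-\|z\|_1}=12^m$. So
each cell conflicts with fewer than $12^m$ others, and we can colour
the cells one at a time.
\end{proof}

\section{Quantum hypothesis testing with square roots}
\label{sec:lemma}
The next lemma contains all the quantum analysis needed for the lower
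bound in Theorem \ref{thm:main}.

\begin{lemma}\label{lemma:HT}
For all $u,v\in\cX^n$ and $\delta>0$,
\[
 \Tr W_v\Pi_u^\delta\leq\frac{V}{\delta^2}
 +2^{\delta\sqrt n+\frac12[S(W_u)-S(W_v)]}\,e^{-h(u,v)^2/2}.
\]
\end{lemma}
\begin{proof}
Put $a=2^{-S(W_u)-\delta\sqrt n}$ and $b=2^{-S(W_v)+\delta\sqrt n}$.
Comparing eigenvalues, we see that
\[
 \Pi_u^\delta\leq\sqrt{W_u/a},\qquad W_v\Pi_v^\delta\leq\sqrt{bW_v}.
\]
The trace of a product of two positive operators is monotone in each
factor, so
\begin{align*}
 \Tr W_v\Pi_u^\delta
 &\leq\Tr W_v(\1-\Pi_v^\delta)+\Tr(W_v\Pi_v^\delta)\Pi_u^\delta\\
 &\leq\Tr W_v(\1-\Pi_v^\delta)+\sqrt{b/a}\,\Tr\sqrt{W_v}\sqrt{W_u}.
\end{align*}
Now apply Eqs.~\eqref{eq:typical} and \eqref{eq:affinity}.
\end{proof}

The reader interested only in the capacity can go on to Section
\ref{sec:DI}. For completeness, we show that the same splitting gives
the trace distance version. We use the weights of Nussbaum and
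Szko{\l}a \cite{NS}: given spectral decompositions
$W_u=\sum_jp_j|e_j\rangle\langle e_j|$ and
$W_v=\sum_kq_k|f_k\rangle\langle f_k|$ in orthonormal bases, let
\begin{equation}\label{eq:weights}
 w_{jk}:=|\langle e_j|f_k\rangle|^2,\qquad
 \sum_jw_{jk}=\sum_kw_{jk}=1.
\end{equation}

\begin{lemma}\label{lemma:trace}
Let $K=(\log\beta)^2$ with $\beta=\max\{|B|,3\}$. If
$1-\frac12\|W_u-W_v\|_1\leq\epsilon$, then for all $\delta>0$,
\[
\begin{split}
 \Tr W_v\Pi_u^\delta\leq{}&e^{-\delta^2/(12K)}\\
 &+2\epsilon\max\left\{1,2^{2\delta\sqrt n+S(W_u)-S(W_v)}\right\}.
\end{split}
\]
\end{lemma}
This implies \cite[Lemma~III.1]{CDBW:quantum}, which has
$2\cdot2^{-\delta^2/(36K)}$ as its first term and a sum in place of the
maximum.

\begin{proof}
Keep $a$ and $b$ as above. If $p_j\geq a$ and $q_k\leq b$, then
$q_k\leq\max\{1,b/a\}\min\{p_j,q_k\}$. Therefore
$\Tr W_v\Pi_u^\delta$ is at most
\[
 \sum_{k:\,q_k>b}q_k+\max\{1,b/a\}\sum_{j,k}w_{jk}\min\{p_j,q_k\}.
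\]
We bound the second sum as in \cite{NS}. If $T$ projects onto the
positive eigenspaces of $W_u-W_v$, the $(j,k)$ term is at most
$2p_j|\langle e_j|(\1-T)|f_k\rangle|^2
+2q_k|\langle e_j|T|f_k\rangle|^2$. These numbers add up to
$2\Tr W_u(\1-T)+2\Tr W_vT\leq2\epsilon$.

The first sum is $\Pr\{\sum_i(\mathbb{E}Z_i-Z_i)>\delta\sqrt n\}$ for
the variables $Z_i\geq0$ belonging to $W_v$. Since
$e^{-y}\leq1-y+y^2/2$ for $y\geq0$, we have
$\mathbb{E}e^{t(\mathbb{E}Z_i-Z_i)}\leq e^{t^2V/2}$ for $t\geq0$
(cf.~\cite{Maurer}). Markov's inequality with $t=\delta/(V\sqrt n)$
bounds the sum by $e^{-\delta^2/(2V)}$. Finally, $V\leq6K$: eigenvalues
$p\geq\beta^{-2}$ contribute at most $4K$ in total, and each of the at
most $\beta$ others contributes at most $4K/\beta^2$, because
$p(\log p)^2$ increases on $[0,\frac19]$.
\end{proof}

\section{Identification via classical-quantum channels}
\label{sec:DI}
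We now bound the code size on both sides by a number of occupied cells.

\begin{theorem}\label{thm:size}
There are $c_1,c_2>0$, depending only on $|B|,\lambda_1,\lambda_2$,
such that for all sufficiently large $n$,
\[
 \frac{M(c_1n^{-1/4})^n}{12^m(1+n\log|B|)}
 \leq\NDI(n,\lambda_1,\lambda_2)\leq M(c_2n^{-1/2})^n.
\]
\end{theorem}
\begin{proof}
For the lower bound, fix $\delta$ so that
$V/\delta^2=\frac12\min\{\lambda_1,\lambda_2\}$, and put
$r^2=2\delta\sqrt n$. Take one word from each of the $M(r/\sqrt m)^n$
occupied $r$-cells. Label each word $u$ by the colour of its cell
(Lemma \ref{lemma:colour}) and by $\lfloor S(W_u)\rfloor$. There are at
most $12^m(1+n\log|B|)$ labels, so the set $\cC$ of words with the most
frequent label has the required size.

Let $E_u=\Pi_u^\delta$. The error of the first kind is at most
$\lambda_1$ by Eq.~\eqref{eq:typical}. Distinct $u,v\in\cC$ have
$h(u,v)>r$ and $|S(W_u)-S(W_v)|<1$, so Lemma \ref{lemma:HT} gives, for
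large $n$,
\[
 \Tr W_vE_u\leq\lambda_2/2+\sqrt2\,(2/e)^{\delta\sqrt n}\leq\lambda_2.
\]

For the upper bound, let $u\neq v$ be words of any code, and write
$X=\sqrt{W_u}$, $Y=\sqrt{W_v}$ and $\gamma=1-\lambda_1-\lambda_2$. Since
$X^2-Y^2=X(X-Y)+(X-Y)Y$ and $\|X\|_2=\|Y\|_2=1$, the Cauchy--Schwarz
inequality gives
\[
 \gamma\leq\Tr(X^2-Y^2)E_u\leq2\|X-Y\|_2\leq2h(u,v).
\]
The last step uses $\|X-Y\|_2^2=2-2\Tr XY$ and Eq.~\eqref{eq:affinity}.
So no $(\gamma/3)$-cell holds two code words, and the code has at most
$M\big(\gamma/(3\sqrt m)\big)^n$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take logarithms in Theorem \ref{thm:size} and divide by $n\log n$. The
denominator on the left contributes $O(1/\log n)$, and
$\log M(cn^{-\alpha})/\log n$ has inferior limit $\alpha\dl$ and
superior limit $\alpha\du$.
\end{proof}

A quantum channel $\cN:A\to B$ whose inputs are products of states from
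a set $\cX\subset\cS(A)$ is the cq-channel $\rho\mapsto\cN(\rho)$ on
$\cX$. We thus also obtain \cite[Cor.~IV.3]{CDBW:quantum}.

\begin{corollary}\label{cor:qq}
Theorem \ref{thm:main} holds for a quantum channel $\cN$ with
finite-dimensional output and product encodings from $\cX$, with
$F=\{\sqrt{\cN(\rho)}:\rho\in\cX\}$.\hfill\qedsymbol
\end{corollary}

\section{Iterating the packing:\\ optimality of the upper bound}
\label{sec:optimal}
The code above needs $h(u,v)^2$ of order $\sqrt n$, because this is how
much $\log W_u$ fluctuates. If we subtract the logarithm of a reference
state at distance $r$, the fluctuation drops to about $r$. Inside an
$r$-cell we can therefore separate words at distance about $\sqrt r$,
and then repeat.

Layered codes whose radii are successive square roots, with one test
per layer, come from \cite{CDBW:Gauss,CDBW:Bernoulli}, which build on
the galaxy codes of \cite{Galaxy}. Those codes are placed on nested
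spheres, which an arbitrary set $F^n$ need not contain. We instead
select level sets of the relative entropy by the pigeonhole principle,
much as Behrend selects a sphere of lattice points \cite{Behrend}.

\begin{theorem}\label{thm:optimal}
For every cq-channel $W$ with finite-dimensional output and fixed
$\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\[
 \log\NDI(n,\lambda_1,\lambda_2)=n\log M(n^{-1/2})+O(n\log\log n).
\]
In particular, Eq.~\eqref{eq:formula} holds, also in the setting of
Corollary \ref{cor:qq}.
\end{theorem}

We write $D(v\|u):=\Tr W_v(\ln W_v-\ln W_u)$. The standard deviation of
an observable $G$ in a state $\sigma$ is
$\|(G-\Tr\sigma G)\sqrt\sigma\|_2$, so it obeys the triangle inequality
even for non-commuting observables.

\begin{lemma}\label{lemma:moments}
Suppose that $W_x\geq e^{-L}\1$ for all $x\in\cX$. In the state $W_v$,
the observable $G=\ln W_v-\ln W_u$ has mean $D(v\|u)\geq h(u,v)^2$ and
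standard deviation at most $(L+2)h(u,v)$.
\end{lemma}
\begin{proof}
The mean, the variance and $h^2$ are additive over the letters, so let
$n=1$. In the notation of Eq.~\eqref{eq:weights},
$\langle e_j|G|f_k\rangle=\ln(q_k/p_j)\langle e_j|f_k\rangle$. Hence
\begin{align*}
 \Tr W_vG^\nu&=\sum_{j,k}w_{jk}\,q_k\big(\ln(q_k/p_j)\big)^\nu
 \quad(\nu=1,2),\\
 h(u,v)^2&=\sum_{j,k}w_{jk}\big(\sqrt{p_j}-\sqrt{q_k}\big)^2\\
 &=\sum_{j,k}w_{jk}\big(2q_k-2\sqrt{p_jq_k}\big).
\end{align*}
For $p,q\in[e^{-L},1]$, the inequality $\ln y\leq y-1$ gives both
$q\ln(q/p)\geq2q-2\sqrt{pq}$ and
\begin{align*}
 \sqrt q\,|\ln(q/p)|
 &\leq\big(\min\{\sqrt p,\sqrt q\}+|\sqrt p-\sqrt q|\big)|\ln(q/p)|\\
 &\leq(2+L)|\sqrt p-\sqrt q|.
\end{align*}
Sum the first inequality, and the square of the second, with the
weights $w_{jk}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
The upper bound follows from Theorem \ref{thm:size} and
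Eq.~\eqref{eq:rescale}. For the lower bound, let $n$ be large.

\emph{Added noise.} The receiver can turn each output $W_x$ into
$W'_x=(1-\frac1n)W_x+\frac{1}{n|B|}\1$, so a code for $W'$ gives one
for $W$ with the same errors. The two states commute, whence
$\|\sqrt{W'_x}-\sqrt{W_x}\|_2^2\leq\|W'_x-W_x\|_1\leq2/n$. The cube
count $M'$ of $W'$ therefore satisfies $M'(s)\geq3^{-|B|^2}M(s)$ for
$s\geq\sqrt{2/n}$. From now on all states, distances and cells refer to
$W'$, and we drop the prime except on $M'$. Lemma \ref{lemma:moments}
applies with $L=\ln(n|B|)$, and $0\leq D(v\|u)\leq nL$.

\emph{Code words.} Put $\Lambda=\log n$, $J=\lceil\log\log n\rceil$ and
\[
 r_\ell=\Lambda^3n^{2^{-\ell-1}}\qquad(\ell=0,\ldots,J).
\]
Then $r_\ell^2=\Lambda^3r_{\ell-1}$ and
$\Lambda^3\leq r_J\leq\sqrt2\Lambda^3$. At level $\ell\geq1$, divide
the words into classes according to their $r_\ell$-cells. At level $0$,
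put them all in one class. As $h\leq\sqrt{2n}\leq r_0$, every class at
any level $\ell$ has diameter at most $r_\ell$. Fix a representative
word in each class, and let $c_\ell(u)$ be that of the class of $u$.

Take all the representatives of level $J$. Label each such $u$ by
listing, for $\ell=1,\ldots,J$, the colour of its $r_\ell$-cell and the
integer $\lfloor D(u\|c_{\ell-1}(u))\rfloor$. The words with the most
frequent label form a set $\cC$ with
\[
 |\cC|\geq\frac{M'(r_J/\sqrt m)^n}{\big(12^m(nL+1)\big)^J}
 \geq M(n^{-1/2})^n\,2^{-O(n\log\log n)},
\]
where we used $r_J/\sqrt m\geq\sqrt{2/n}$ and Eq.~\eqref{eq:rescale}.

\emph{Decoder.} For $u\in\cC$ and $1\leq\ell\leq J$, write
$c=c_{\ell-1}(u)$ and set
\[
 H_{u,\ell}:=\frac{\ln W_u-\ln W_c-D(u\|c)\1}{\Lambda^2r_{\ell-1}}.
\]
These observables need not commute. We combine them through a function
of a sum, in the spirit of \cite{HLM}:
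\[
 E_u:=\Big(\1+\sum_{\ell=1}^JH_{u,\ell}^2\Big)^{-1}.
\]
Since $\1-E_u\leq\sum_\ell H_{u,\ell}^2$, Lemma \ref{lemma:moments}
bounds the error of the first kind by $J(L+2)^2/\Lambda^4$, which tends
to zero.

Now let $v\in\cC\setminus\{u\}$, and let $\ell\geq1$ be the first level
at which $u$ and $v$ lie in different classes. They share the word
$c=c_{\ell-1}(u)=c_{\ell-1}(v)$, and both $h(u,v)$ and $h(c,v)$ are at
most $r_{\ell-1}$. Their labels agree, so $h(u,v)>r_\ell$ and
$|D(v\|c)-D(u\|c)|<1$. Apply Lemma \ref{lemma:moments} to the two terms
of
\[
 \ln W_u-\ln W_c=(\ln W_v-\ln W_c)-(\ln W_v-\ln W_u).
\]
It shows that, in the state $W_v$, the observable $H=H_{u,\ell}$ has
standard deviation at most $2(L+2)/\Lambda^2\leq1$ and mean
\[
\begin{split}
 \mu&=\frac{D(v\|c)-D(u\|c)-D(v\|u)}{\Lambda^2r_{\ell-1}}\\
 &\leq\frac{1-r_\ell^2}{\Lambda^2r_{\ell-1}}\leq1-\Lambda.
\end{split}
\]
By Cauchy--Schwarz, $\mu^2\leq(t^2+1)\big(1+(\mu-t)^2\big)$ for every
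real $t$. As inversion reverses the operator order,
\[
 E_u\leq(\1+H^2)^{-1}\leq\frac{\1+(H-\mu\1)^2}{\mu^2}.
\]
Hence $\Tr W_vE_u\leq2/(\Lambda-1)^2$, which also tends to zero.
\end{proof}

\section{Conclusions and discussion}\label{sec:conclusions}
The capacity bounds of \cite{CDBW:quantum} are stated in terms of
square roots of states, and their proof becomes short when the decoder
is analysed in the same terms. Two operator inequalities, Chebyshev's
inequality and a count of grid cubes suffice (Lemma \ref{lemma:HT} and
Theorem \ref{thm:size}).

The same count, used at about $\log\log n$ scales, gives the exact
capacity of every cq-channel with finite-dimensional output (Theorem
\ref{thm:optimal}). It is the value suggested in \cite{CDBW:quantum}.
Classical channels with finite output are included: for diagonal states
all our decoders are diagonal, and replacing $E_u$ by the decoding set
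$\{E_u\geq\frac12\}$ at most doubles the errors.

Our decoders for different messages need not be jointly measurable, so
these results do not determine the simultaneous DI capacity of a
general cq-channel. They also say nothing about entangled inputs to a
quantum channel. Finally, the error bounds in Section \ref{sec:optimal}
decay only like inverse powers of $\log n$, and we have not studied the
tradeoff between rate and reliability.

\end{document}
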